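# A One-Gadget Proof of the T-Metacell Framework for Loop Puzzles

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang (arXiv:2202.02046) proved that Cubic Barred Simple Loop is NP-complete, and deduced that every loop puzzle genre with a 'T-metacell' gadget is NP-hard. We give a shorter proof of both results. Starting from Plesník's theorem on planar digraphs and a standard grid drawing, we make a single substitution, in which one 4×4 gadget serves as vertex, wire and filler.

## 1 Introduction

Many pencil-and-paper puzzles, among them Slitherlink, Masyu and Yajilin, ask for a single loop on a rectangular board. Their hardness used to be established one genre at a time. Tang [1] found a common method: it is enough to design one gadget, a *T-metacell*, which has three exits and which the loop has to visit.

The method rests on the hardness of Hamiltonicity for graphs of maximum degree three that occupy *every* cell of a rectangle. Occupying every cell is the difficulty. A drawing of a graph leaves empty space, and the loop must sweep up that space whichever edges of the graph it chooses.

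We know of two earlier proofs.

- Tang starts from cubic bipartite planar graphs and reaches the puzzle Barred Simple Loop in six steps, which include correcting parities, unfolding the drawing and rearranging a domino tiling [2]. A 5×7 gadget then lowers the degrees, and an orientation argument positions the metacells [1].
- The MIT Hardness Group [3] proves the stronger property of ASP-completeness. That proof goes from planar digraphs to non-alternating 4-regular digraphs, and then to Tree-Residue Vertex-Breaking [4]. It reaches the grid through a planar correspondence between trees and Hamiltonian cycles, with vertex gadgets, tentacles and a hole-filling procedure.

We start from the same planar digraphs as the second proof, but go straight to the full rectangle. We divide the rectangle into one region per vertex, and put the same 16-cell gadget everywhere. Each region has equally many black and white cells, so the checkerboard colouring enforces the directions of the arcs. The only case check consists of the four paths in Figure 1.

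Several of the ideas are older. Covering a strip either by passing through it or by going out and back is due to Itai, Papadimitriou and Szwarcfiter [5]. Papadimitriou and Vazirani [6] use colours to distinguish incoming from outgoing connections. Regions with three openings appear in [2], and both [2] and [3] absorb spare cells by detours. Our contribution is a gadget that does these jobs together while keeping all degrees at most three.

## 2 Framework

### 2.1 Revisiting Planar Hamiltonicity

We use two published results.

**Fact A** (Plesník [7]). It is NP-complete to decide whether a planar digraph with at most three arcs at each vertex has a directed Hamiltonian cycle.

**Fact B** (Tamassia and Tollis [8]). A connected planar graph with $N$ vertices and maximum degree at most four can be drawn in polynomial time in a rectangle of area $O(N^2)$, with its vertices at distinct lattice points and its edges along lattice paths that meet only at common ends.

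Let $D$ be a digraph as in Fact A, with $N\ge2$ vertices. We may assume that $D$ is connected and loopless, and that every vertex has an incoming arc and an outgoing arc. Each vertex $v$ then has an arc which is its only incoming arc or its only outgoing arc. Fix one such arc and call it the *key arc* of $v$.

Draw $D$ by Fact B, first subdividing the arcs if there are parallel edges. Enlarge the drawing by a factor of 3. On each arc, choose the middle third of one of its original unit steps, and call this the *cut* of the arc. No lattice point lies on two cuts.

Deleting the cuts leaves one tree $F_v$ for each vertex $v$. As long as some lattice point of the rectangle is in no tree, pick such a point next to a tree and attach it as a leaf. The trees now partition the lattice points of the rectangle, and the cut of an arc $u\to v$ joins a point of $F_u$ to a point of $F_v$. Root $F_v$ at its end of the cut of the key arc of $v$.

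### 2.2 Introducing the Gadget

The gadget is the graph on the left of Figure 1. Its two dotted edges, $ab$ and $ae$, will sometimes be removed.

```
   gadget        bottom        right          top           left

 a..b--c--d    a--b--c--d    a--b  c--d    a  b--c--d    a--b  c--d
 :  |  |  |    |        |    |  |  |  |    |  |     |       |  |  |
 e--f--g  h    e--f--g  h    e  f--g  h    e  f--g  h    e--f  g  h
 |     |  |          |  |    |        |    |     |  |    |     |  |
 i--j--k  l    i--j--k  l    i--j--k  l    i--j--k  l    i--j--k  l
 |     |  |    |        |          |  |             |             |
 m--n--o--p    m  n--o--p    m--n--o  p    m--n--o--p    m--n--o--p
```

*Figure 1: The gadget and its four routes.*

The *ports* of the top, left and right sides are the edges $ab$, $ae$ and $pl$ respectively. For each of the four sides, the figure gives a *route* which starts at $m$ and visits all sixteen cells. The bottom route ends at $n$, the right route at $p$, and the top and left routes at $a$. The figure also shows:

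> $(*)$ The route for a side uses the ports of all other sides, and uses no dotted edge on its own side.

### 2.3 Reduction for Cubic Barred Simple Loop

A *Barred Simple Loop* puzzle is a rectangle of cells, with bars between some neighbouring cells. A solution is a Hamiltonian cycle of the graph that joins neighbours with no bar between them. The puzzle is *Cubic* if this graph has maximum degree at most three. We now build such a graph $H$ from $D$.

Replace each lattice point by a 4×4 *block* of cells, and colour all the cells as a checkerboard. Each side of a block has one black corner and one white corner. The blocks of $F_v$ form the *region* of $v$. The edges of $H$ are of three kinds.

1. **Doors.** For each arc $u\to v$, consider the two blocks at its cut. On their common side, join the white corner in the region of $u$ to the black corner facing it. The door of the key arc of $v$ is the *key door* of $v$. Within the region of $v$, the cell at the key door has one colour, and the cells at the other doors have the opposite colour.

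2. **Gadgets.** Put a gadget in every block of $F_v$. Turn it so that its bottom faces its parent or, for the root, the key door. Mirror it if necessary so that $m$ has the colour of the region's key door cell. From now on, the sides of a block are named as in its own gadget.

   The corners of the colour opposite to $m$ are $a$ and $p$. So the key door is at $m$ of the root, and any other door is at $a$ (on a top or left side) or at $p$ (on a right side).

3. **Links.** By the same colouring, the cells $m,n$ of a child face the two ends of a port of its parent, with $m$ facing $a$ or $p$. Join these two facing pairs. If that port is dotted, remove it.

**Lemma 1.** *The graph $H$ has maximum degree at most three.*

*Proof.* The gadget has maximum degree three, and only $m,n,l,p,a,b,e$ can gain edges. Each of $m,n,l,p$ has degree two in the gadget and gains at most one edge. A link at $a$, $b$ or $e$ replaces a dotted edge at that cell. Finally, $a$ has degree two in the gadget and gains at most one door, since no block lies on two cuts. ∎

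**Lemma 2.** *If $D$ has a directed Hamiltonian cycle, then $H$ has a Hamiltonian cycle.*

*Proof.* For a block $X$, let $S(X)$ be the set of cells in $X$ and its descendants, and write $m_X,n_X$ for its cells $m,n$. Let $t$ be either $n_X$ or a cell of $S(X)$ at a door other than the region's key door. We claim that $H$ has a path from $m_X$ to $t$ whose set of cells is $S(X)$.

We use induction, from the leaves towards the root. Choose a side of $X$ as follows: the bottom if $t=n_X$, and otherwise the side that has the door at $t$ or the child whose subtree contains $t$. Take the route for this side.

For each child $Y$ on another side, the route uses that side's port, by $(*)$. Replace the port by the two links to $Y$ together with a path from $m_Y$ to $n_Y$ covering $S(Y)$. If the chosen side has a child $Z$, the route ends at the cell linked to $m_Z$, and we continue with a path from $m_Z$ to $t$ covering $S(Z)$. Otherwise the route already ends at $t$. By $(*)$, no removed edge is left in the resulting path. This proves the claim.

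A directed Hamiltonian cycle of $D$ uses, at each vertex, the key arc and one other arc. Applied to the root, the claim gives a path covering that vertex's region and running between the two corresponding doors. These paths and doors form a Hamiltonian cycle of $H$. ∎

The converse holds even if further edges are added inside the blocks, which will be useful shortly.

**Lemma 3.** *Let $H^+$ be obtained from $H$ by joining any further pairs of neighbouring cells within blocks. If $H^+$ has a Hamiltonian cycle, then $D$ has a directed Hamiltonian cycle.*

*Proof.* The only edges leaving a region are its doors, of which there are at most three. The cycle uses a positive even number of them, hence exactly two. It therefore covers the region in a single path.

This path has an even number of cells, so one end is white and the other is black. Thus one of the two doors belongs to an outgoing arc and the other to an incoming arc. The arcs whose doors are used give every vertex of $D$ indegree and outdegree one. They form a connected subgraph because the cycle is connected, so they form a directed Hamiltonian cycle. ∎

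The graph $H$ has $O(N^2)$ cells and is built in polynomial time. Put a bar between every two neighbouring cells that are not joined in $H$. Since a proposed loop is easily checked, Fact A and Lemmas 1–3 give the first result.

**Theorem 1.** *Solvability of Cubic Barred Simple Loop is NP-complete, and hence so is solvability of Barred Simple Loop.*

### 2.4 Creating T-Cells

A *T-grid* is a rectangle of cells in which each cell has exactly three of its sides marked as *exits*. Its graph joins two neighbouring cells when their common side is an exit of both.

To make $H$ into a T-grid, first mark as exits of each cell the sides crossed by its edges in $H$. There are at most three, by Lemma 1. Then add exits leading into the cell's own block, until it has three or no such side remains.

The only cells still short of an exit are block corners with no edge of $H$ leaving the block. Give each of them a *spare* exit by the following rule, where directions now refer to the page.

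| Corner of the block | upper right | lower right | lower left | upper left |
|---|---|---|---|---|
| Spare exit | up | right | down | left |

Two spare exits never face each other. Indeed, an upward one faces the lower right corner of the next block, whose spare exit can only point right, and the other three cases are rotations of this one. Nor does a spare exit face an exit that came from $H$, since an edge of $H$ provides exits at both of its ends.

The graph of this T-grid is therefore $H$ with some further edges inside blocks. Lemmas 2 and 3 apply to it and give the following.

**Theorem 2.** *It is NP-complete to decide whether the graph of a T-grid has a Hamiltonian cycle, even when both side lengths are multiples of four.*

### 2.5 T-Metacell Summary

We restate the conditions of [1, Section 2.5], making explicit the requirement that local solutions fit together. A *T-metacell* for a loop genre $\mathcal G$ is a puzzle fragment of constant size with three exits on different sides, each admitting one strand of the loop, such that:

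- **(i)** Copies can be assembled into a puzzle of $\mathcal G$ in the pattern of any rectangular grid, with the exits of each copy facing any three prescribed directions.
- **(ii)** In every solution, the loop visits every copy, and it leaves a copy only through an exit that faces an exit of the neighbouring copy.
- **(iii)** Any two exits of a copy can be joined by a solution of that copy. Along any cycle through all the copies, such local solutions can be chosen to form a solution of the puzzle.

**Theorem 3.** *If a loop genre has a T-metacell, then deciding solvability of its puzzles is NP-hard. If its solutions also have polynomial size and can be checked in polynomial time, the problem is NP-complete.*

*Proof.* Take a T-grid from Theorem 2. Using (i), replace each cell by a metacell with the same exits. This takes polynomial time. By (iii), a Hamiltonian cycle of the T-grid gives a solution of the puzzle.

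Conversely, by (ii), the loop of a solution crosses the boundary of each copy a positive even number of times, and at most three times. It therefore visits each copy exactly once, and it passes between copies only along edges of the T-grid's graph. The order of these visits is a Hamiltonian cycle. The extra hypothesis in the second sentence puts the problem in NP. ∎

## 3 Gallery

The constructions for individual genres in [1] need only a rectangle of T-shaped cells as input, and Theorem 2 supplies one. They can thus be used unchanged. This includes the path genres, where one copy is altered to hold the two ends of the path, and the Kouchoku construction, which needs an even side length. These metacells are Tang's, and we do not repeat their verification.

## 4 Limitations of the Reduction

The reduction preserves solvability but need not preserve the number of solutions, since a region may have several covering paths between the same two doors. It proves the NP-hardness framework of [1] in full, but does not recover the later ASP-completeness results of [3].

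## 5 Closing Remarks

The empty space in the drawing needed no gadget of its own. A block far from every arc is just another node of its tree, and Lemma 2 covers it in the same way as a block on an unused arc. It would be interesting to find an equally small gadget for which the covering paths are unique, as a route to the counting results of [3].

## References

1. H. Tang. *A Framework for Loop and Path Puzzle Satisfiability NP-Hardness Results.* arXiv:2202.02046, 2022.
2. H. Tang. *On the NP-Completeness of Satisfying Certain Path and Loop Puzzles.* arXiv:2004.12849, 2020.
3. MIT Hardness Group, J. Brunner, L. Chung, E. D. Demaine, J. Diomidova, D. Hendrickson and A. Tockman. *ASP-Completeness of Hamiltonicity in Grid Graphs, with Applications to Loop Puzzles.* arXiv:2405.08377; conference version in FUN 2024, LIPIcs 291, Article 23.
4. E. D. Demaine and M. Rudoy. *Tree-Residue Vertex-Breaking: a new tool for proving hardness.* SWAT 2018; arXiv:1706.07900.
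5. A. Itai, C. H. Papadimitriou and J. L. Szwarcfiter. *Hamilton paths in grid graphs.* SIAM Journal on Computing 11 (1982), 676–686.
6. C. H. Papadimitriou and U. V. Vazirani. *On two geometric problems related to the travelling salesman problem.* Journal of Algorithms 5 (1984), 231–246.
7. J. Plesník. *The NP-completeness of the Hamiltonian cycle problem in planar digraphs with degree bound two.* Information Processing Letters 8 (1979), 199–201.
8. R. Tamassia and I. G. Tollis. *Planar grid embedding in linear time.* IEEE Transactions on Circuits and Systems 36 (1989), 1230–1234.
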